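# A Safe Branch-and-Bound Method for Analytic Black-Box Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Interval branch-and-bound methods enclose all global minimizers, but they need an expression for the objective. We show that the expression can be dispensed with if the objective is holomorphic on a fixed polydisc around the search box and can be evaluated there, with rounding errors. The dimension $n$ is fixed, and cost means the number of evaluations. Given any bound $M$ for the function on the polydisc, $O(\ln\ln M)$ random complex points bound its range over a box, at fixed accuracy and confidence. For certifying the minimum this order is optimal, whereas real points, or deterministic methods, need order $(\ln M)^n$. For polynomials computed by $s$ additions, subtractions and multiplications there is one pattern of $O(s^3\ln s)$ points which always gives valid bounds, without any $M$. The resulting method needs no more evaluations, up to a factor polynomial in the word length, than the number of boxes needed by midpoint-radius lower bounds with the best expression and the best subdivision.

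## 1 Introduction

Let $f$ be a real function on $D=[-1,1]^n$. We wish to enclose

$$f^*=\min\{f(x)\mid x\in D\},\qquad X^*=\{x\in D\mid f(x)=f^*\}. \tag{1}$$

The interval branch-and-bound method [10], [18] does this by inserting intervals into an expression for $f$. Madsen and Zertchaninov [13] carried the scheme over to functions given as black boxes, estimating the bounds from sample points. Their method converges in the limit, but any single decision may discard a solution. They accepted this loss of safety as the cost of working without an expression.

Some prior knowledge is indeed necessary for a guarantee [20]. The difficulty is that known methods need it to be fairly accurate. Certified Lipschitz methods [2] may use a number of evaluations proportional to the $n$-th power of the constant supplied. If $f$ is analytic and bounded by $M$ in a complex neighbourhood of $D$, then polynomial approximation gives a guarantee from $O((\ln M)^n)$ values. But the bound which follows from the length $s$ of a program is doubly exponential in $s$, so this cost is still exponential.

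In this paper the sample points are random and *complex*. A narrow well can be invisible at almost all real points, but the function must then deviate from its model on a substantial part of the complex neighbourhood. We assume throughout that $f$ is holomorphic near the polydisc $|z_i|\le3$ and can be evaluated there. For fixed $n$ we prove the following.

(a) At fixed accuracy, $O(\ln\ln M\cdot\ln(1/\delta))$ points give a polynomial model and a remainder bound on a box, valid with probability $1-\delta$ (Theorem 1).

(b) There is one pattern of $O(s^3\ln s)$ points which gives valid bounds for all boxes and all programs of $s$ operations $+,-,\times$. The constants in the program are arbitrary, and the degree may be $2^s$ (Theorem 2).

(c) Suppose that midpoint-radius lower bounds certify $f^*$ with $T$ boxes and word length $H\ge\log_2\ln M$, for some expression and some subdivision. Then a black-box method which knows neither of them encloses $f^*$ and $X^*$ with $T\cdot H^{O(1)}$ evaluations, at fixed confidence (Theorem 3).

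(d) At fixed accuracy and confidence, the cost of being safe for all functions bounded by $M$ is of order $\ln\ln M$. It is of order $(\ln M)^n$ if the points must be real or the method deterministic (Theorem 4).

The analytic tool is classical. That a holomorphic function can be large only on a small area only if it grows doubly exponentially is the idea behind Domar's proof [4] of the Levinson–Sjöberg theorem. Area estimates of this kind are given in [5], [14] and, for several variables, [16]. Complex evaluations have been used for derivatives and local search [12], [19]. We know of no earlier use of either for certifying black-box bounds. Statement (b) is a metric form of the hitting set theorem of Heintz and Schnorr [11]. The closest result is that of Forbes and Shpilka [7], whose robust hitting sets lose a factor exponential in a polynomial of the degree. By enlarging the domain we lose only the factor $e$.

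Section 2 describes the bounds and Section 3 the new method. Section 4 gives the lower bounds, using test functions which are listed in Section 5.

## 2 Bounding a Function over a Box

For a box $B=\prod_i[c_i-r_i,c_i+r_i]\subseteq D$ with all $r_i>0$, and for $\lambda\ge1$, let

$$B_\lambda=\{z\in\mathbb C^n\mid |z_i-c_i|\le\lambda r_i,\ i=1,\dots,n\}.$$

Then $B\subseteq B_\lambda\subseteq D_\lambda$. We write $\|g\|_X=\sup_X|g|$. For $M\ge1$ let $\mathcal F(M)$ consist of the functions which are holomorphic near $D_3$, real at real points, and satisfy $\|f\|_{D_3}\le M$.

A *black box of accuracy* $\nu\in(0,1)$ takes $z\in D_3$ and returns $y$ with $|y-f(z)|\le\nu$, where $y$ is real if $z$ is. If $|f(z)|>1/\nu$ it may instead report *overflow*. Thus very large values never have to be computed. The sample points and the method's own arithmetic are taken to be exact.

A crude $M$ is often easy to find. Consider a program of $s$ operations $+,-,\times,\exp,\sin,\cos$. If its constants, and the arguments of its standard functions on $D_3$, are bounded by $2^s$, then $M=\exp(4^s)$ will do, so $\ln\ln M=O(s)$. Seven of the nine families of test functions in [13] are of this form.

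Fix $q\ge0$, and let $\mathcal Q$ be the real polynomials of degree at most $q$ in each variable. Constants in $O(\cdot)$ depend only on $n$ and $q$ unless otherwise stated.

### 2.1 Interval Version

In midpoint-radius arithmetic an interval is written $\langle a,\alpha\rangle$, and

$$\langle a,\alpha\rangle\pm\langle b,\beta\rangle=\langle a\pm b,\alpha+\beta\rangle,\qquad \langle a,\alpha\rangle\langle b,\beta\rangle=\langle ab,|a|\beta+|b|\alpha+\alpha\beta\rangle.$$

We let a standard function $\varphi$, including the reciprocal, have midpoint $\varphi(a)$ and radius at least $\sum_{j\ge1}|\varphi^{(j)}(a)|\alpha^j/j!$. These rules are also inclusions for complex discs, as in circular arithmetic [8]. By induction, a bound computed from an expression on $B$ is therefore valid on $B_1$. So are mean value and Taylor forms whose derivatives are bounded in this way.

Hence a branch-and-bound run which reduces by such lower bounds ends with an object of the following kind.

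**Definition 1** *Let $H\ge1$ be an integer and $2^{-H}\le\epsilon\le1$. An $(\epsilon,H)$-certificate of size $T$ is a cover of $D$ by $T$ boxes $B\subseteq D$ with vertices in $2^{-H}\mathbb Z^n$, each supplied with $p\in\mathcal Q$ and $R\ge0$ such that*

$$\|f-p\|_{B_1}\le R,\qquad \|p\|_{B_1}+R\le2^H,\qquad \min_Bp-R\ge f^*-\epsilon. \tag{2}$$

The definition mentions no expression and no splitting rule. By uniform continuity, a certificate exists for every $\epsilon\in(0,1]$ when $H$ is large enough.

### 2.2 A Stochastic Version

Fix a tensor grid of $(q+1)^n$ real points in $D$ and map it affinely to each box. By equivalence of norms there is $\Gamma=\Gamma(n,q)\ge1$ such that

$$\|P\|_{B_3}\le\Gamma\max\{|P(x)|\mid x\text{ in the grid of }B\},\qquad P\in\mathcal Q. \tag{3}$$

The procedure which replaces the interval evaluation is shown in Figure 1.

> evaluate $f$ on the grid of $B$ and interpolate $\to p_B\in\mathcal Q$
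> draw $Z_1,\dots,Z_m$ independently and uniformly from $B_3$
> evaluate $f$ at these points $\to y_1,\dots,y_m$
> $R_B:=e\,(\max_j|y_j-p_B(Z_j)|+\nu)$
> **if** any overflow occurs **then** $p_B:=0$, $R_B:=\infty$

Figure 1: enclose$(B)$

The analysis needs two lemmas. The first is a version of the classical area estimate [4], [14], and we include a proof.

**Lemma 1** *Let $0<a<b$ and let $k\ge1$ be an integer. Let $u\ge0$ be continuous and subharmonic near the disc $|\zeta|\le b$, with $u(0)\ge1$ and $u\le e^k$ on this disc. Then the set $\{a<|\zeta|<b,\ u(\zeta)>0\}$ has area at least $\pi(b-a)^2/(4ek)$.*

Proof: Put $h=(b-a)/(2k)$, $t_j=a+(2j-1)h$ for $j=1,\dots,k$, and $t_{k+1}=b$. Let $\mu_j$ be the maximum of $u$ on $|\zeta|=t_j$, attained at $\zeta_j$. The maximum principle gives $1\le\mu_1\le\dots\le\mu_{k+1}\le e^k$.

The open discs of radius $h$ around $\zeta_1,\dots,\zeta_k$ are disjoint and lie in the annulus, and $u\le\mu_{j+1}$ on the $j$-th disc. Let $A_j$ be the area of the part of this disc where $u>0$. The sub-mean value inequality gives $\pi h^2\mu_j\le A_j\mu_{j+1}$. Comparing arithmetic and geometric means,

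$$\sum_{j=1}^kA_j\ge\pi h^2k\,(\mu_1/\mu_{k+1})^{1/k}\ge\pi h^2k/e.\qquad∎$$

For $\lambda\ge3$ put $\gamma_\lambda=8e\lambda(1-2/\lambda)^{-2n}$. Then $\gamma_3<66\cdot9^n$ and $\gamma_{n+2}\le8e^5(n+2)$.

**Lemma 2** *Let $\lambda\ge3$, $\tau>0$, and let $k\ge1$ be an integer. Let $g$ be holomorphic near $B_\lambda$, with*

$$\|g\|_{B_1}\ge e\tau,\qquad \|g\|_{B_\lambda}\le\tau\exp(e^k).$$

*If $Z$ is uniform in $B_\lambda$, then $\Pr(|g(Z)|>\tau)\ge1/(\gamma_\lambda k)$.*

Proof: After an affine change of variables $B=D$. Choose $z_0\in D_1$ with $|g(z_0)|\ge e\tau$, and let $E=\{z\in D_\lambda\mid|g(z)|>\tau\}$. For each $v\in D_1$, Lemma 1 applies with $a=\lambda-2$, $b=\lambda-1$ to

$$u(\zeta)=\max\{0,\ln(|g(z_0+\zeta v)|/\tau)\}.$$

The annulus has area less than $2\pi\lambda$. So if $\zeta$ is uniform in the annulus and $V$ is independent and uniform in $D_1$, then

$$\Pr(z_0+\zeta V\in E)\ge1/(8e\lambda k).$$

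For fixed $\zeta$ the point $z_0+\zeta V$ is uniform in a polydisc of radius $|\zeta|\ge a$. The same probability is therefore at most

$$\operatorname{vol}(E)/(\pi a^2)^n=(\lambda/a)^{2n}\Pr(Z\in E).\qquad∎$$

**Theorem 1** *Let $f\in\mathcal F(M)$, $0<\delta<1$ and $k=\lceil\ln\ln(3\Gamma M/\nu)\rceil$.*

*(i) If $m\ge\gamma_3k\ln(1/\delta)$, then $\|f-p_B\|_{B_1}\le R_B$ with probability at least $1-\delta$.*

*(ii) If $\|f\|_{B_3}\le1/\nu$, then for every choice of sample points in $B_3$,*

$$R_B\le9\Gamma\Big(\inf_{P\in\mathcal Q}\|f-P\|_{B_3}+\nu\Big). \tag{4}$$

Proof: The inequality in (i) is trivial after an overflow. Condition on $p_B$, and put $g=f-p_B$ and $\tau=\|g\|_{B_1}/e$. If $\tau\le\nu$, then $R_B\ge e\nu\ge\|g\|_{B_1}$. Otherwise (3) gives

$$\|g\|_{B_3}\le M+\Gamma(M+\nu)\le3\Gamma M\le\tau\exp(e^k).$$

By Lemma 2, the probability that no sample point has $|g(Z_j)|>\tau$ is at most $\exp(-m/(\gamma_3k))\le\delta$. If there is such a point, then $R_B\ge e|g(Z_j)|>\|g\|_{B_1}$. This proves (i).

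In (ii) no overflow occurs. Let $P\in\mathcal Q$ and $\omega=\|f-P\|_{B_3}$. By (3), $\|p_B-P\|_{B_3}\le\Gamma(\omega+\nu)$. Hence

$$R_B\le e\big(2\nu+\omega+\Gamma(\omega+\nu)\big)\le9\Gamma(\omega+\nu).\qquad∎$$

The overestimate in (4) depends on the function only, and not on the way it is programmed.

### 2.3 A Version with Fixed Sample Points

Let $\mathcal P(s)$ be the polynomials in $z_1,\dots,z_n$ which can be computed from the variables and arbitrary complex constants by at most $s$ operations $+,-,\times$. Intermediate results may be reused, so the degree may be as large as $2^s$. For this class the points can be drawn once and for all.

We use two known results.

- *Warren's bound* (see [9]): $N\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(8edN/v)^v$ sign patterns.
- *The net theorem* [3]: Let a semialgebraic family of sets have Vapnik–Chervonenkis dimension $V\ge1$, and let $0<\beta\le1/2$. With probability at least $1-\delta$, a sample of $C\beta^{-1}(V\ln(1/\beta)+\ln(1/\delta))$ independent points meets every member of probability at least $\beta$. Here $C$ is an absolute constant.

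We also use that a polynomial of total degree at most $d$ satisfies

$$\|g\|_{B_\lambda}\le\lambda^d\|g\|_{B_1}. \tag{5}$$

This follows from the maximum principle on lines through the centre of $B$.

**Theorem 2** *Let $s\ge\max\{n,2\}$, $3\le\lambda\le n+2$ and*

$$m\ge C\gamma_\lambda s\,\big(s^2\ln(\gamma_\lambda s)+\ln(1/\delta)\big),$$

*where $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$, independent uniform points $Z_1,\dots,Z_m\in D_\lambda$ satisfy*

$$\|g\|_{D_1}\le e\max_j|g(Z_j)|\quad\text{for all }g\in\mathcal P(s). \tag{6}$$

Proof: Let $g\ne0$ and $\tau=\|g\|_{D_1}/e$. By (5),

$$\|g\|_{D_\lambda}\le\tau\exp(1+2^s\ln\lambda)\le\tau\exp(e^{2s}).$$

Lemma 2 shows that $\{|g|>\tau\}$ has probability at least $\beta=1/(2\gamma_\lambda s)$. It suffices that the sample meets all these sets.

Consider the family of all sets $\{|g|^2>\tau^2\}$ with $g\in\mathcal P(s)$ and $\tau$ real. Apart from the values of the constants there are at most $(3(n+s)^2)^s\le(12s^2)^s$ programs. For each of them, membership of a given point is a polynomial inequality of degree at most $2^{s+1}$ in $v=4s+1$ real parameters, namely $\tau$ and the real and imaginary parts of the constants. If $N\ge v$ points are shattered, then

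$$2^N\le(12s^2)^s(8e\,2^{s+1}N/v)^v.$$

Thus $N$ is at most an absolute constant times $s^2$, and the net theorem applies. ∎

With $\lambda=n+2$ this gives a pattern of $O(ns^3\ln s)$ points, with an absolute constant.

For the method we take $\lambda=3$. If $f\in\mathcal P(s)$ and $p\in\mathcal Q$, then for every box the function $z\mapsto(f-p)(c_1+r_1z_1,\dots,c_n+r_nz_n)$ lies in $\mathcal P(s+O(1))$. Fix one pattern satisfying (6) for this class, and use its affine image in Figure 1. Then $m=O(s^3\ln s)$, and $\|f-p_B\|_{B_1}\le R_B$ holds for every box and every real $f\in\mathcal P(s)$. No bound $M$ is needed.

The pattern is obtained by random choice. An efficient deterministic construction would derandomize polynomial identity testing.

## 3 The New Method

The user supplies an integer $H\ge1$, a tolerance $\epsilon\in[2^{-H},1]$ and a risk $\delta\in(0,1)$. We set

$$M=\exp(2^H),\qquad \nu=2^{-H}/(72\Gamma),\qquad K=4H+17+\lceil2\log_2\Gamma\rceil. \tag{7}$$

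Thus function values are needed to only $H+O(1)$ binary places. The algorithm is shown in Figure 2.

> $C:=$ all cells, $\ fbound:=\infty$
> **while** $C\ne\emptyset$ **do**
> &emsp;choose $X\in C$ with the smallest $\Phi(X)$
> &emsp;**if** $X$ has been chosen before **then** stop with the message "increase $H$"
> &emsp;**for** each dyadic box $B\supseteq X$ not yet enclosed **do** enclose$(B)$
> &emsp;update $fbound$
> &emsp;remove from $C$ all cells contained in finished boxes
> **end**
> return $fbound$, $SolSet$

Figure 2: New algorithm

The terms have the following meaning.

- *Dyadic boxes and cells.* Each side of a dyadic box is obtained from $[-1,1]$ by at most $K$ halvings. In a cell all sides have been halved $K$ times. There are fewer than $2^{n(K+1)}$ dyadic boxes, and each cell lies in $(K+1)^n$ of them. Trying all of these avoids the choice of a splitting direction. This way of competing with an unknown cover by boxes is known from database algorithms [1].
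- *Sample points.* We use $m=\lceil\gamma_3k\ln(2^{n(K+1)}/\delta)\rceil$, with $k$ as in Theorem 1. Thus $m=O(H(H+\ln(1/\delta)))$.
- *Bounds.* For an enclosed box, $LB(B)=\min_Bp_B-R_B$. The number $fbound$ is the least value of $\min_Bp_B+R_B$ found so far. For a cell, $\Phi(X)$ is the largest $LB(B)$ over enclosed boxes $B\supseteq X$, or $-\infty$ if there is none.
- *Finished boxes.* An enclosed box is finished if $R_B\le\epsilon$ or $LB(B)>fbound$.
- *The result.* $SolSet$ is the union of the sets $\{x\in B\mid p_B(x)-R_B\le fbound\}$ over the enclosed boxes with $R_B\le\epsilon$.

The algorithm always stops, since there are finitely many cells. The main step in its analysis is to show that a certificate, although unknown to the method, forces the sampled bounds to be sharp on a small family of dyadic boxes. We write $\Delta(B)=\min_Bf-f^*$.

**Lemma 3** *Assume (7), and let $f\in\mathcal F(M)$ have an $(\epsilon,H)$-certificate of size $T$. Then $D$ is covered by $O(TH^n)$ dyadic boxes $A$ for which, whatever the sample points and rounding errors,*

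$$R_A\le\Delta(A)/8+\epsilon/2. \tag{8}$$

Proof: It suffices to cover one box $B$ of the certificate, with data $p,R$, by $O(H^n)$ such boxes.

First we extend the bound (2) slightly beyond $B_1$. Put

$$\eta=2^{-3H}/(12\Gamma),\qquad R'=R+\epsilon\in[2^{-H},2^{H+1}].$$

By (2) and (3), $\|f-p\|_{B_3}\le2\Gamma M$. Furthermore $0\le\ln(2\Gamma M/R')\le3\Gamma2^H$. Apply Hadamard's three circles theorem on lines through the centre of $B$, with radii $1,1+\eta,3$. Since $\ln(1+\eta)/\ln3\le\eta$, we obtain

$$\|f-p\|_{B_{1+\eta}}\le R'(2\Gamma M/R')^\eta\le R'\exp(2^{-2H}/4)\le R'+2^{-H}\le R+2\epsilon.$$

Therefore the function $h=f-p+R+2\epsilon$ satisfies

$$\operatorname{Re}h\ge0\ \text{ on }B_{1+\eta},\qquad 0\le h\le f-f^*+3\epsilon\ \text{ on }B. \tag{9}$$

Also $|f|\le\Gamma2^H+2\le1/\nu$ on $B_{1+\eta}$.

Next we construct the cover. Let $\sigma=1/(1152\Gamma)$. For $t$ in the $i$-th side $B^{(i)}$ of $B$ put

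$$d_i(t)=\eta r_i+\operatorname{dist}(t,\partial B^{(i)}).$$

Choose a dyadic interval $J_i(t)\ni t$ of length $w\in(\sigma d_i(t)/2,\ \sigma d_i(t)]$. It can be chosen inside $B^{(i)}$. Indeed, if $w\le2^{-H}$ then $B^{(i)}$ is a union of dyadic intervals of length $w$. If $w>2^{-H}$ then $w>\eta r_i$, and $w\le d_i(t)/4$ gives $\operatorname{dist}(t,\partial B^{(i)})\ge3w$.

Since $r_i\ge2^{-H-1}$, we have $w>\sigma\eta r_i/2\ge2^{1-K}$, so at most $K$ halvings are needed. All lengths lie in $(\sigma\eta r_i/2,\ 2\sigma r_i]$, so only $O(H)$ lengths occur. For a given length $w$, the point $t$ is within $2w/\sigma$ of an end point of $B^{(i)}$, which leaves at most $4/\sigma+4$ intervals. Hence there are $O(H^n)$ different boxes

$$A=\prod_iJ_i(x_i)\subseteq B,\qquad x\in B,$$

and they cover $B$.

Finally we prove (8) for the box $A$ belonging to $x$. The polydisc with centre $x$ and radii $d_i(x_i)$ lies in $B_{1+\eta}$, and every $z\in A_3$ satisfies $|z_i-x_i|\le2\sigma d_i(x_i)$. Thus

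$$F(\zeta)=h\big(x+\zeta(z-x)/(2\sigma)\big)$$

has nonnegative real part for $|\zeta|\le1$, and $F(0)=h(x)$ is real. Carathéodory's inequality $|F(\zeta)-F(0)|\le2F(0)|\zeta|/(1-|\zeta|)$, used at $\zeta=2\sigma$, gives

$$|h(z)-h(x)|\le8\sigma h(x),\qquad z\in A_3. \tag{10}$$

Let $x'$ minimize $f$ on $A$. By (10) and (9), $h(x)\le2h(x')\le2(\Delta(A)+3\epsilon)$. The polynomial $P=p-R-2\epsilon+h(x)\in\mathcal Q$ therefore satisfies

$$\|f-P\|_{A_3}\le16\sigma(\Delta(A)+3\epsilon).$$

Since $\|f\|_{A_3}\le1/\nu$, inequality (4) yields

$$R_A\le(\Delta(A)+3\epsilon)/8+9\Gamma\nu\le\Delta(A)/8+\epsilon/2.\qquad∎$$

**Theorem 3** *Assume (7) and let $f\in\mathcal F(M)$. With probability at least $1-\delta$ both of the following hold.*

*(i) If the method returns a result, then*

$$fbound-2\epsilon\le f^*\le fbound,\qquad X^*\subseteq SolSet\subseteq\{x\in D\mid f(x)\le f^*+4\epsilon\}.$$

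*(ii) If $f$ has an $(\epsilon,H)$-certificate of size $T$, then the method returns a result after*

$$O(TH^{2n}m)=O\big(TH^{2n+1}(H+\ln(1/\delta))\big)$$

*evaluations.*

Proof: By Theorem 1 and the choice of $m$, all enclosures are valid with probability at least $1-\delta$. Assume this. Then $fbound\ge f^*$, and every enclosed box satisfies

$$f^*+\Delta(B)-2R_B\le LB(B)\le f^*+\Delta(B),\qquad fbound\le f^*+\Delta(B)+2R_B. \tag{11}$$

A box which meets $X^*$ has $LB(B)\le f^*\le fbound$. Consequently

$$B\text{ finished and }B\cap X^*\ne\emptyset\quad\Rightarrow\quad R_B\le\epsilon\ \text{ and }\ fbound\le f^*+2\epsilon. \tag{12}$$

When a result is returned, each $x^*\in X^*$ lies in a finished box $B$. Now (12) gives the bound on $f^*$. It also gives $x^*\in SolSet$, because $p_B(x^*)-R_B\le f^*\le fbound$. Every $x\in SolSet$ satisfies $f(x)\le fbound+2\epsilon\le f^*+4\epsilon$. This proves (i).

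Call the boxes of Lemma 3 *good*. Every cell lies in a good box, namely in any one which contains its centre. We claim that the chosen cell $X$ never lies in a good box $A$ enclosed in an earlier iteration.

Suppose it does. Since $X\in C$, the box $A$ is not finished, so $R_A>\epsilon$. By (8), $\Delta(A)>4\epsilon$, and (8) and (11) give

$$\Phi(X)\ge LB(A)\ge f^*+\tfrac34\Delta(A)-\epsilon>f^*+2\epsilon.$$

A cell containing a global minimizer has $\Phi\le f^*$. By the choice of $X$, that cell is no longer in $C$, so it lies in a finished box. Then (12) gives $fbound\le f^*+2\epsilon<LB(A)$. Hence $A$ is finished, a contradiction.

Thus no cell is chosen twice, and each iteration encloses a new good box. There are $O(TH^n)$ iterations, each using at most $(K+1)^n(m+(q+1)^n)$ evaluations. This proves (ii). ∎

By compactness, sets satisfying (i) converge to $X^*$ in the Hausdorff distance as $\epsilon\to0$. No assumption on the stationary points is needed.

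**Corollary 1** *Let $s\ge\max\{n,2\}$ and let the method use the fixed pattern of Subsection 2.3. For every real $f\in\mathcal P(s)$, statement (i) holds with certainty. If $H\ge2s+4$, so does (ii), with $O(TH^{2n}s^3\ln s)$ evaluations.*

Proof: All enclosures are valid, which gives (i). For (ii) we only need $f\in\mathcal F(M)$. A box $B$ of the certificate has $\|f\|_{B_1}\le2^H$, and $D_3\subseteq B_\lambda$ for $\lambda=2^{H+3}$. By (5),

$$\|f\|_{D_3}\le2^{H+(H+3)2^s}\le\exp(2^H).\qquad∎$$

The comparison in (ii) is with certificates as in Definition 1. It does not cover bounds which hold only on the real axis, such as $|\sin x|\le1$, nor the savings from monotonicity and Newton tests. The work spent on managing $C$ and minimizing the models is not counted, and the constants have not been tuned for practical use.

## 4 Comparison with Real and Deterministic Sampling

To isolate the cost of safety we let the actual function be harmless, $f\in\mathcal F(1)$, while the method knows only that $f\in\mathcal F(M)$. A method may choose its points in $D_3$ adaptively and at random, and it may decline to answer. Fix $\epsilon\in(0,1]$ and $\nu\in(0,1)$.

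**Definition 2** *A method is $M$-safe if, with every black box of accuracy $\nu$,*

*(i) for $f\in\mathcal F(M)$ it returns a number farther than $\epsilon$ from $f^*$ with probability at most $1/4$, and*

*(ii) for $f\in\mathcal F(1)$ it returns a number with probability one.*

**Theorem 4** *Let $b=\lceil\ln(5/\nu)\rceil$, and suppose $L=\ln((M-1)/5)\ge2b$. On every $f\in\mathcal F(1)$, supplied with exact values, the expected number of evaluations of an $M$-safe method is at least*

*(a) $\frac12\lfloor\frac1{12}\ln(L/(2b))\rfloor$ in all cases,*

*(b) $\frac12\lfloor L/(9nb)\rfloor^n$ if it uses only real points,*

*(c) $\frac12(L/(2n))^n$ if it is deterministic.*

*For fixed $n$, $\epsilon$ and sufficiently small fixed $\nu$, these orders are attained as $M\to\infty$: there is an $M$-safe method using $O(\ln\ln M)$ evaluations, and a deterministic one using $O((\ln M)^n)$ real evaluations.*

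Proof: Suppose we have $J$ functions $\varphi_j\in\mathcal F(e^L)$, each taking the value $1$ somewhere in $D$, such that the sets $U_j=\{|\varphi_j|>\nu/5\}$ are disjoint within the set of permitted points. Then $f_j=f-5\varphi_j$ lies in $\mathcal F(M)$, and $f_j^*\le-4$, whereas $f^*\ge-1$.

Give $f_j$ the black box which returns $f(z)$ outside $U_j$ and $f_j(z)$ inside. With the same random choices, the runs on $f$ and $f_j$ agree until a point of $U_j$ is used. The run on $f$ returns a number $\ge-2$ with probability at least $3/4$, and such a number is wrong for $f_j$. Hence the run on $f$ visits $U_j$ with probability at least $1/2$. Summing over $j$ gives at least $J/2$ evaluations on average.

The functions of Subsection 5.1 with $N=\lfloor\frac1{12}\ln(L/(2b))\rfloor$ now give (a). Those of Subsection 5.2 with $N=\lfloor L/(9nb)\rfloor$ give (b). If $N=0$ there is nothing to prove.

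For (c) let $d=\lfloor L/(2n)\rfloor$, and suppose that fewer than $(d+1)^n/2$ points are used on $f$. Vanishing at one point imposes at most two real linear conditions. So some nonzero real polynomial $\varphi$, of degree at most $d$ in each variable, vanishes at all the points. Normalize it so that $\max_D\varphi=\|\varphi\|_D=1$. Bernstein's growth inequality in each variable gives

$$\|\varphi\|_{D_3}\le(3+\sqrt{10})^{nd}\le e^L.$$

With exact values the method gives the same answer for $f$ and $f-5\varphi$, and one of these answers is wrong.

To attain (a), take $q=0$, so that $\Gamma=1$. Divide $D$ into $N^n$ equal cubes, where $N=\lceil54n/\epsilon\rceil$, and enclose each with risk $N^{-n}/4$. Return the least $p_B$ if all $R_B\le\epsilon$, and decline otherwise. For $f\in\mathcal F(1)$, Cauchy's estimate gives $|\partial f/\partial z_i|\le1$ on $D_2\supseteq B_3$. By (4), $R_B\le9(3n/N+\nu)\le\epsilon$ when $\nu\le\epsilon/18$. Theorem 1 shows that the method is $M$-safe and has the stated cost.

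To attain (b) and (c), let $d=\lceil\log_3(M/\nu)\rceil$. The Taylor polynomial $P_0$ of $f\in\mathcal F(M)$ of total degree $d$ satisfies $\|f-P_0\|_D\le M3^{-d}\le\nu$. Evaluate $f$ on the tensor grid with $2d$ Chebyshev nodes per axis, and decline in case of overflow. Otherwise choose a real polynomial $P$ of degree at most $d$ which fits the data within $2\nu$; the polynomial $P_0$ is one such.

The norm on $D$ of a polynomial of this degree is at most $2^{n/2}$ times its norm on the grid [6]. Hence $\|f-P\|_D\le(1+2^{n/2+2})\nu$, which is at most $\epsilon$ for small $\nu$. Return $\min_DP$. ∎

Thus, on $\mathcal F(M)$, neither random points nor complex points change the order on their own. Together they reduce $(\ln M)^n$ to $\ln\ln M$.

## 5 Test functions

Here $N\ge1$ is an integer and $b=\lceil\ln(5/\nu)\rceil$.

### 5.1 A well visible only in a strip

We use a classical entire function, see Newman [15]:

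$$\Psi(w)=\int_0^\infty e^{wt}t^{-t}\,dt,\qquad w=x+\mathrm iy.$$

We have $\Psi(0)\ge1$, since $t^{-t}\ge1$ on $[0,1]$. The inequality $(x+1)t-t\ln t\le e^x$ gives $|\Psi(w)|\le\exp(e^x)$.

For $y>\pi/2$ the path of integration can be turned to the positive imaginary axis. Indeed, at $t=\rho e^{\mathrm i\theta}$, $0\le\theta\le\pi/2$, the integrand has modulus

$$\exp\big(-\rho[(\ln\rho-x)\cos\theta+(y-\theta)\sin\theta]\big),$$

which decays exponentially as $\rho\to\infty$, uniformly in $\theta$. Taking $\theta=\pi/2$ gives $|\Psi(w)|\le1/(y-\pi/2)$. By conjugation, $|\Psi(w)|<1/2$ whenever $|y|\ge4$.

Divide $[-1,1]$ into $N$ equal intervals, and for each midpoint $a$ put

$$\varphi_a(z)=\left(\frac{\Psi(4\mathrm iN(z_1-a))\,\Psi(-4\mathrm iN(z_1-a))}{\Psi(0)^2}\right)^b.$$

This function is real at real points and equals $1$ for $z_1=a$. Its modulus on $D_3$ is at most $\exp(2be^{12N})$. Outside the strip $|\operatorname{Re}z_1-a|<1/N$ its modulus is at most $4^{-b}\le\nu/5$. The $N$ strips are disjoint.

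### 5.2 A well hidden from real points

Divide $D$ into $N^n$ equal cubes, and for each centre $a$ put

$$\varphi_a(z)=\prod_{i=1}^n\left(\frac{\sin 3N(z_i-a_i)}{3N(z_i-a_i)}\right)^b.$$

Then $\varphi_a(a)=1$. Since $|\sin u/u|\le e^{|\operatorname{Im}u|}$, we have $\|\varphi_a\|_{D_3}\le\exp(9nNb)$. At real points outside the open cube, $|\varphi_a|\le3^{-b}\le\nu/5$.

### 5.3 Short programs

With the same centres, consider

$$\varphi_a(z)=\Big(1-\frac1{16n}\sum_i(z_i-a_i)^2\Big)^{2^t}.$$

This takes $t+O(n)$ operations. If $16nbN^2\le2^t$, it is at most $\nu/5$ at real points of $D_3$ outside the open cube. Apply the first part of the proof of Theorem 4 to $f=0$. For fixed $n$ and $\nu$, a method which uses real points, answers on $f=0$, and is safe on the real members of $\mathcal P(s)$ needs order $2^{ns/2}$ evaluations. So Corollary 1 requires complex points.

Division cannot be admitted either. Outside the disc $|z_1-a|<1/N$, the function $\kappa^2/(\kappa^2+(z_1-a)^2)$ tends uniformly to zero as $\kappa\to0$, for every $N$. By the same argument, no finite expected number of evaluations on $f=0$ gives safety for short programs with one division and arbitrary constants.
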